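# On Bootstrapping the Heavy-user Bias in A/B Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

An A/B test that lasts $k$ days misses many light users, which biases its result by a term of order $1/k$. Wang, Gupta, Lu, Mahmoudzadeh and Liu removed this term with a jackknife over days, and reported without explanation that the bootstrap does worse. We ask whether the bootstrap catches up if it is iterated. One round leaves the fraction $(e-2)/(e-1)$ of the bias. If the numerator and denominator of the metric are each corrected $r$ times, the fraction left is asymptotic to $1/\log\min(k,\log r)$, with no restriction on how $r$ grows with $k$. Hence no depth attains the jackknife's order $k^{-2}$. If the metric is corrected as a whole, the same law holds up to depth $\exp(k^{1-\delta})$. At infinite depth a second term of the same order appears, whose sign depends on the parity of $k$.

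## 1 Introduction

An online experiment observes only the users who visit while it runs, so frequent visitors are over-represented. Wang et al. [18] called the resulting error *heavy-user bias* and showed that it has order $1/k$ in a $k$-day experiment. They proposed a leave-one-day-out jackknife with bias $O(k^{-2})$. A bootstrap correction was clearly less effective in their simulations, and they left the reason open.

The usual remedy for an incomplete bootstrap correction is to bootstrap the corrected estimator again. In regular problems each round gains one power of the sample size [10]. It is therefore natural to ask how many rounds are needed to match one jackknife.

We answer this question for two implementations. If the two totals that form a metric are corrected separately, then
$$
\frac{\text{bias after } r \text{ rounds}}{\text{bias before correction}}\ \sim\ \frac1{\log\min(k,\log r)}
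$$
as $k$ and $r$ tend to infinity in any manner. The depth needed to reduce the bias by a given factor is thus doubly exponential in that factor, and no depth reduces it by more than $(1+o(1))\log k$. If the ratio of the totals is corrected as a single statistic, the same law holds for $r\le\exp(k^{1-\delta})$, and a different law holds at $r=\infty$.

Section 2 reviews earlier work and fixes the model. Section 3 treats fixed depth, arbitrary depth and the ratio in turn, and compares the formulas with the simulation in [18]. Section 4 states what remains open.

## 2 Preliminaries

### 2.1 Re-sampling days and heavy-user bias

Suppose that daily visit probabilities are uniform on $(0,1)$. A window of $a$ days then misses the fraction $1/(a+1)$ of all users. A bootstrap sample of $k$ days contains about $0.632k$ distinct days [8]. Passing from the data to the re-sample therefore loses a further fraction of about $0.582/k$, and the bootstrap takes this as its estimate of the true loss $1/k$. This elementary calculation explains one round. It also suggests that $r$ rounds leave the fraction $0.418^r$, which is false.

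The model of [18] is the heterogeneous capture–recapture model of ecology. There the jackknife is due to Burnham and Overton [4] and the one-round bootstrap to Smith and van Belle [17]. For related problems of unseen species, estimators built for the purpose attain optimal rates [14, 20]. Wang, Huang and Han [19] correct heavy-user bias using covariates.

The closest theory is that of Jiao and Han [11], who study the iterated bootstrap in the binomial model through the Bernstein operator. They bound the worst-case bias for continuous targets at fixed depth. Following Sevy [16], they identify infinite depth with Lagrange interpolation, and they explore the depths in between numerically. Our target, the indicator that a user is ever active, is discontinuous, and we determine the leading constant of its bias at all depths.

We use the eigenvalues of the Bernstein operator [5] and its known relation to the Wright–Fisher chain [13]. Our positivity argument for Legendre coefficients is in the tradition of [1].

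### 2.2 Notations and assumptions

| Notation | Explanation |
|---|---|
| $k,\ r$ | duration in days ($k\ge2$), and number of bootstrap rounds |
| $\Lambda$ | $\log\min(k,\log r)$ |
| $(k)_a$ | $k(k-1)\cdots(k-a+1)$ |
| $Bw(p)$ | Bernstein operator, $\sum_j\binom kjp^j(1-p)^{k-j}w(j/k)$ |
| $Dw(p)$ | $w(p+1/k)-w(p)$ |
| $\tilde w(p)$ | $w(1-p)$ |
| $\lambda_i,\ \xi_i$ | $(k)_i/k^i$ and $-\log\lambda_i$ |

Integrals without limits are over $[0,1]$, and $\|\cdot\|$ is the supremum norm there. Constants never depend on $k$ or $r$, except when $r$ is said to be fixed.

**Model 1** (after [18]). Users are i.i.d., do not interfere, and receive an independent random assignment $Z_u\in\{0,1\}$.

- Each user has an activity probability $p$ with density $f$. Given $p$, the visit indicators $R_u(1),\dots,R_u(k)$ are i.i.d. Bernoulli$(p)$.
- The outcome is $Y_u(t)=R_u(t)\{Z_u\tau_u(t)+c_u(t)\}$. The variables $\tau_u(t)$ and $c_u(t)$ are integrable, with conditional means $\tau(p)$ and $c(p)$ given $p$ and the visits.

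**Assumption 1.** The functions $f$ and $\tau$ belong to $C^3[0,1]$.

We use the following classical inequalities [6].

- *Jackson:* a $C^j$ function has polynomial approximants of degree $d$ with error $O(d^{-j})$ times its $C^j$ norm. The same holds for trigonometric approximation of periodic functions.
- *Markov:* $\|\psi'\|\le2d^2\|\psi\|$ for polynomials of degree at most $d$.
- *Bernstein:* the derivative of a trigonometric polynomial of degree $d$ has supremum at most $d$ times that of the polynomial.

We also use the Gregory coefficients, together with Schröder's integral for them [2]:
$$
g_n=(-1)^{n-1}\int\binom xn\,dx=\int_0^\infty\frac{\omega(y)\,dy}{(1+y)^n},\qquad \omega(y)=\frac1{\pi^2+\log^2y}\qquad(n\ge1). \tag{1}
$$
They are positive, decreasing, and sum to one. Their tails are
$$
G_n=\sum_{a>n}g_a=\int\prod_{j=1}^n\Big(1-\frac xj\Big)dx=\frac1{\log n}+O\Big(\frac1{\log^2n}\Big), \tag{2}
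$$
because the product equals $\exp(-x\sum_{j\le n}1/j)\{1+O(x^2)\}$. Gregory's formula [15] states that every polynomial $w$ satisfies
$$
\sum_{j=0}^kw(j/k)=k\int w+\mathcal Gw+\mathcal G\tilde w,\qquad \mathcal Gw=\sum_{a\ge0}g_{a+1}(-D)^aw(0). \tag{3}
$$

## 3 Methodology

### 3.1 Metrics and bootstrap estimators

In each arm a metric has the form $T/N$, where $N$ counts the users who appear and $T$ sums their scores. We treat both metrics of [18], and attach a function $\varphi$ to each.

| Metric | Score | Estimand $\Delta$ | $\varphi$ |
|---|---|---|---|
| scaled single average | $\sum_tY_u(t)/k$ | $\int p\,\tau f$ | $\Delta f$ |
| double average | $\sum_tY_u(t)/\sum_tR_u(t)$ | $\int\tau f$ | $(\Delta-\tau)f$ |

A re-sample draws $k$ days with replacement, the same days for all users. Generation $0$ is the data, and generation $j+1$ is a re-sample of generation $j$. For a statistic $\theta$, let $\theta^{[j]}$ be its conditional mean on generation $j$, given the data. After $r$ rounds of bias correction the estimator is [10, 11]
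$$
\theta_r=\sum_{j=0}^r(-1)^j\binom{r+1}{j+1}\theta^{[j]}. \tag{4}
$$

The *separate* estimator is the difference of $T_r/N_r$ between the arms. The *joint* estimator is the difference of $(T/N)_r$. Their biases $b^{\rm sep}_{k,r}$ and $b^{\rm joint}_{k,r}$ are their almost sure limits as the number of users grows, minus $\Delta$. The value at $r=\infty$ is the limit in $r$.

Let $A_j$ be the number of distinct original days in generation $j$, and put
$$
u_r(p)=\sum_{j=0}^r(-1)^j\binom{r+1}{j+1}\mathbb E(1-p)^{A_j}.
$$

**Lemma 1.** *Under Model 1 and Assumption 1,*
$$
b^{\rm sep}_{k,r}=\frac{\int\varphi u_r}{1-\int fu_r},\qquad b^{\rm joint}_{k,r}=\int Wu_r,\qquad W(p)=\frac{U(-\log(1-p))}{1-p},
$$
*the first whenever its denominator is nonzero. The function $U$ does not depend on $k$ or $r$, and*
$$
U(0)=\varphi(0),\qquad U(\infty)=\frac1\mu\int\varphi,\qquad \mu=-\int f(p)\log(1-p)\,dp .
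$$
*If $f,\tau\in C^j[0,1]$, then $U$ has bounded continuous derivatives of orders $0,\dots,j$.*

*Proof.* Fix a re-sample with $a$ distinct days, and normalize the totals by the population size of their arm. By the law of large numbers, $N$ tends to $1-q(a)$, where $q(a)=\int f(p)(1-p)^a\,dp$. For either metric, the difference of the totals $T$ tends to
$$
\Delta\{1-q(a)\}+\int\varphi(p)(1-p)^a\,dp .
$$
There are finitely many re-samples, and the weights in (4) sum to one. This gives the first formula.

For the second, define on $[0,\infty)$
$$
h(s)=e^{-s}f(1-e^{-s}),\quad \kappa(s)=e^{-s}\varphi(1-e^{-s}),\quad V=\sum_{n\ge1}h^{*n},\quad U=\kappa+\kappa*V .
$$
Taking Laplace transforms at $a\ge1$ gives $\int W(p)(1-p)^a\,dp=\int\varphi(p)(1-p)^a\,dp/\{1-q(a)\}$, as required.

The functions $h$, $\kappa$ and their derivatives are $O(e^{-s})$, and a renewal measure gives bounded mass to unit intervals. Hence $V$ and $U$ are bounded. Their derivatives are bounded by induction, using $V=h+h*V$ and $(h*V)'=h(0)V+h'*V$, and the same rule for $\kappa*V$. The value $U(\infty)$ is given by the key renewal theorem [9]. ∎

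Given a user's fraction $p'$ of active days in one generation, the number of active days in the next is Binomial$(k,p')$. Therefore $\mathbb E(1-p)^{A_j}=B^j(1-p)^k$. Moreover,
$$
B(1-p)^a=\sum_{b\le a}M_{ab}(1-p)^b,\qquad M_{ab}=S(a,b)\frac{(k)_b}{k^a}\qquad(1\le a,b\le k),
$$
where $S(a,b)$ is a Stirling number of the second kind. The entry $M_{ab}$ is the probability that $a$ draws from $k$ values give $b$ distinct values. Thus $\mathbb P(A_j=a)=(M^j)_{ka}$.

Define $x_0=1$ and $x_{j+1}=1-e^{-x_j}$. The operator $B$ is positive and $Be^{-skp}\le\exp\{-(1-e^{-s})kp\}$. Also $1-e^{-x}\ge x/(1+x)$. By induction,
$$
\mathbb E(1-p)^{A_j}\le e^{-x_jkp},\qquad x_j\ge\frac1{j+1}. \tag{5}
$$

**Proposition 1.** *Under Model 1 and Assumption 1, for fixed $r$ and $k\to\infty$, both $k\,b^{\rm sep}_{k,r}$ and $k\,b^{\rm joint}_{k,r}$ tend to $\beta_r\varphi(0)$, where*
$$
\beta_r=\sum_{j=0}^r(-1)^j\binom{r+1}{j+1}\frac1{x_j}.
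$$
*In particular, $\beta_0=1$ and $\beta_1=(e-2)/(e-1)$.*

*Proof.* Jensen's inequality gives $\mathbb EA_{j+1}\le k\{1-(1-1/k)^{\mathbb EA_j}\}$, so $\limsup\mathbb EA_j/k\le x_j$. It also gives $\mathbb E(1-p)^{A_j}\ge(1-p)^{\mathbb EA_j}$. With (5), this shows that $\mathbb E(1-x/k)^{A_j}\to e^{-x_jx}$.

Substitute $p=x/k$ in Lemma 1. Dominated convergence applies, because (5) implies $\mathbb E(1-p)^{A_j-1}\le2e^{-x_jkp/2}$. ∎

**Remark 1.** For the jackknife, $u_r$ is replaced by $(1-p)^{k-1}(1-kp)$. This function has integral $1/\{k(k+1)\}$ and absolute first moment $O(k^{-2})$. Both versions of the jackknife therefore have bias $O(k^{-2})$.

### 3.2 Spectral decomposition

The alternating sum defining $u_r$ is hard to use when $r$ is large. We replace it by sums with nonnegative terms.

Let $\ell(p)=\prod_{j=1}^k(1-kp/j)$, so that $B\ell=(1-p)^k$. Bounding each factor gives
$$
|\ell(p)|\le\binom kj^{-1}\qquad(j\le kp\le j+1). \tag{6}
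$$
Hence $\int|\ell|=O(1/k)$. The total variation of $\ell$ is $O(1)$, because it has exactly one critical point between consecutive zeros and no others.

On the span of $(1-p),\dots,(1-p)^k$, the operator $B$ has the simple eigenvalues $1=\lambda_1>\dots>\lambda_k>0$. Write
$$
\ell=\sum_{i=1}^kv_i,\qquad Bv_i=\lambda_iv_i,\qquad\deg v_i\le i .
$$
Since $B$ preserves endpoint values, $v_i$ vanishes at $0$ and $1$ for $i\ge2$, and $v_1=1-p$. Since $B$ commutes with reflection, $\tilde v_i=(-1)^iv_i$ for $i\ge2$. Finally,
$$
u_r=\ell-w_{r+1},\qquad w_r=(I-B)^r\ell=\sum_{i\ge2}(1-\lambda_i)^rv_i\quad(r\ge1), \tag{7}
$$
and so $u_\infty=\ell$.

We shall use the following observation three times.

**(T)** *Suppose that an operator maps each vector of an ordered basis to a nonnegative combination of itself and earlier vectors, and that its diagonal is strictly increasing. Then an eigenvector whose last nonzero coordinate is positive has nonnegative coordinates.*

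This follows by solving for the coordinates from last to first.

**Lemma 2.** *Put $\pi_a(i)=(-D)^av_i(0)$ for $0\le a\le k$.*

*(a) Each $\pi_a$ is a probability vector on $\{1,\dots,k\}$. The coefficient of $(-p)^a$ in $\lambda_iv_i$ is $\binom ka\pi_a(i)$. For $a\ge1$, its coefficient of $(1-p)^a$ is $(-1)^{i-a}\binom ka\pi_a(i)$.*

*(b) If $a<k$ and $2\le m\le k$, then $\big|\sum_{i\ge m}(-1)^i\pi_a(i)\big|\le\pi_a(m)$.*

*(c) For $t>0$, we have $\pi_a\{i:\xi_i<t\}\le e^t(3/4)^a$ and $\pi_a\{i:\xi_i\ge t\}\le8^ae^{-t/2}$.*

*Proof.* The first coefficient formula follows from $Bw=\sum_a\binom kaD^aw(0)p^a$. The second follows by reflection, and directly for $i=1$. Also $\sum_i\pi_a(i)=(-D)^a\ell(0)=1$.

Write $\sum_{i\le m}\lambda_iv_i=\sum_{a=1}^mt_{ma}(1-p)^a$. We claim that
$$
(-1)^{m-a}t_{ma}\ge0. \tag{8}
$$
This is clear for $m=k$. For $m<k$, let $Q$ be the leading $m\times m$ block of $M$, and let $y_n$ consist of the first $m$ entries of row $k$ of $M^n$. As $n\to\infty$ with $k$ fixed, we have $y_n-t_mQ^n=O(\lambda_{m+1}^n)$ and $Q^{-n}=O(\lambda_m^{-n})$. Hence $t_m=\lim y_nQ^{-n}$.

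By Cramer's rule, entry $a$ of $y_nQ^{-n}$ equals $(-1)^{m-a}/\det Q^n$ times a minor of $M^n$. This minor has rows $(\{1,\dots,m\}\setminus\{a\})\cup\{k\}$ and columns $1,\dots,m$. All minors of the matrix $(S(a,b))$ are nonnegative [3]. The same then holds for $M$ and, by Cauchy–Binet, for $M^n$. This proves (8).

(a) Taking $a=m$ in (8) shows that the coefficient of $(-p)^m$ in $v_m$ is nonnegative. We have
$$
B^{-1}(-p)^a=\frac{(-kp)(1-kp)\cdots(a-1-kp)}{(k)_a}.
$$
So (T) applies to $B^{-1}$ in the basis $(-p),\dots,(-p)^k$, and $\pi_a(i)\ge0$ for $i\ge2$. The case $i=1$ is immediate.

(b) The case $a=0$ is trivial. For $1\le a<k$, let $s_m=\sum_{i\le m}(-1)^i\pi_a(i)$. Then (8) says that $(-1)^ms_m\ge0$, so $|s_{m-1}|+|s_m|=\pi_a(m)$. Since $t_{ka}=0$, we have $s_k=0$. The sum in (b) is therefore $-s_{m-1}$.

(c) By inclusion–exclusion, $\sum_i\pi_a(i)\lambda_i=\sum_j(-1)^j\binom aj(1-j/k)^k$ is the probability that $a$ specified days all appear in a re-sample. Multinomial counts are negatively associated [7, 12], so this probability is at most $\{1-(1-1/k)^k\}^a\le(3/4)^a$. The first bound follows.

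For the second, let $a\ge1$ and $w=\sum_i\lambda_i^{1/2}v_i$. Jensen's inequality gives $0\le(-D)^bw(0)\le(\sqrt3/2)^b$. Using $\binom ka(a/k)^a\ge1$, part (a) and Newton's interpolation formula, we obtain
$$
\sum_i\pi_a(i)\lambda_i^{-1/2}\le w(-a/k)=\sum_b\binom{a+b-1}b(-D)^bw(0)\le\Big(1-\frac{\sqrt3}2\Big)^{-a}\le8^a .
$$
The second bound follows. ∎

The next lemma bounds $w_r$ on the whole interval, uniformly in $r$.

**Lemma 3.** *For all $r\ge1$, we have $\int w_r^2=O(\log k)$. For every polynomial $\psi$ of degree at most $d$, where $d\ge1$,*
$$
\Big|\int\psi w_r\Big|\le C\|\psi\|\frac{d^2}k .
$$
*Moreover, $\int u_r$ is nonincreasing in $r\ge0$.*

*Proof.* Let $L_n(p)=P_n(1-2p)$, where $P_n$ is the Legendre polynomial. Recall that $\|L_n\|=1$, $\|L_n'\|=n(n+1)$ and $\int L_n^2=1/(2n+1)$. The polynomials
$$
e_n(p)=-\int_0^pL_n=\frac{p(1-p)L_n'(p)}{n(n+1)}=\frac{L_{n+1}(p)-L_{n-1}(p)}{2(2n+1)}\qquad(1\le n<k)
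$$
form a basis of the polynomials of degree at most $k$ that vanish at $0$ and $1$. We show that each $v_i$ with $i\ge2$ has nonnegative coordinates in this basis.

Define
$$
\mathcal Hw=-k^2p(1-p)\{w(p+1/k)-2w(p)+w(p-1/k)\}=-\sum_{j\ge1}\frac{2p(1-p)w^{(2j)}}{(2j)!\,k^{2j-2}} .
$$
We have $-p(1-p)e_n^{(2j)}=p(1-p)\big(L_n^{(2j-2)}\big)'$. Every even derivative of $L_n$ is a nonnegative combination of the $L_m$, because $P_n'$ is a nonnegative combination of the $P_m$. Hence $\mathcal H$ satisfies (T), with diagonal $n(n+1)$.

Differentiating the Bernstein polynomial twice gives $B\mathcal Hw=-p(1-p)(Bw)''$. So $B^{-1}e_n$ is an eigenvector of $\mathcal H$ with last coordinate $1/\lambda_{n+1}$, and its coordinates are nonnegative. Thus $B^{-1}$ also satisfies (T) in this basis. The leading coefficient of $e_{i-1}$ has sign $(-1)^i$, so Lemma 2(a) and (T) prove the assertion about $v_i$.

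Write $w_r=\sum_n(2n+1)\gamma_{n,r}e_n$. By (7), $\gamma_{n,r}$ is nonnegative and nonincreasing in $r$. Since $w_1=\ell-(1-p)^k$, the consequences of (6) give
$$
\gamma_{n,r}\le\gamma_{n,1}=-\int w_1'L_n=\int w_1L_n'\le C\min(1,n^2/k).
$$
The coefficient of $L_n$ in $w_r$ is therefore $O(\min\{1,(n+1)^2/k\})$. Both bounds follow from orthogonality and Cauchy–Schwarz. Finally, $\int u_r=\int\ell+\gamma_{1,r+1}/2$. ∎

Define the weights
$$
\nu_i=\mathcal Gv_i=\sum_{a=0}^kg_{a+1}\pi_a(i).
$$
They are nonnegative and their sum is at most one.

**Lemma 4.** *For all sufficiently large $k$ and all sufficiently large finite $r$,*
$$
G_k+\sum_i\nu_i(1-\lambda_i)^r=\frac1\Lambda+O(\Lambda^{-2}),\qquad\sum_i(-1)^i\nu_i(1-\lambda_i)^r=O(\Lambda^{-2}).
$$

*Proof.* Let $H(t)=G_{k+1}+\sum_{\xi_i\ge t}\nu_i$. Then $H(t)=\sum_{a\ge0}g_{a+1}\alpha_a$, where $\alpha_a=\pi_a\{\xi_i\ge t\}$ for $a\le k$ and $\alpha_a=1$ for $a>k$.

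Put $n=\min(k,t)$. By Lemma 2(c), $\alpha_a\le e^{-t/7}$ for $a\le n/6$, and $\alpha_a\ge1-e^{-t/7}$ for $a\ge4n$. So (2) gives, for large $n$,
$$
H(t)=\frac1{\log n}+O\Big(\frac1{\log^2n}\Big). \tag{9}
$$

The factor $(1-\lambda_i)^r$ is at most $e^{-\sqrt r}$ if $\xi_i<\frac12\log r$, and at least $1-1/r$ if $\xi_i\ge2\log r$. By (9), the indices between these thresholds have total weight $O(\Lambda^{-2})$. We may therefore replace the factor by the indicator of $\xi_i\ge2\log r$ in both sums. The first assertion now follows from (9) and $g_{k+1}\le1/k$.

For the second, let $m$ be the first index with $\xi_m\ge2\log r$. If there is none, the remaining sum is empty. Otherwise, Lemma 2(b) and (9) give
$$
\Big|\sum_{i\ge m}(-1)^i\nu_i\Big|\le\nu_m+g_{k+1}\le H(\xi_m)-H(2\xi_m)+\frac1k=O(\Lambda^{-2}). \qquad∎
$$

### 3.3 Heavy-user bias at every depth

We now express integrals against $w_r$ through the weights $\nu_i$. Define
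$$
K\psi(p)=\mathbb E\psi(X),\qquad X\sim\mathrm{Beta}(kp+1,\,k-kp+1),\qquad\text{and}\qquad \mathcal A=I-\frac k{k+1}K .
$$
The operator $K$ is a contraction in the supremum norm. It maps polynomials to polynomials without raising the degree.

**Lemma 5.** *Let $\psi$ be a polynomial, $\Psi=K\psi$ and $r\ge1$. Then*
$$
(k+1)\Big\{\int(\mathcal A\psi)w_r-\int\psi w_{r+1}\Big\}=\sum_i\{\Psi(0)+(-1)^i\Psi(1)\}\nu_i(1-\lambda_i)^r+O(\mathcal E(\Psi)),
$$
*where $\mathcal E(\Psi)=\sum_{b\ge1}2^b\{|D^b\Psi(0)|+|D^b\tilde\Psi(0)|\}$ and the implied constant is absolute.*

*Proof.* The definition of $K$ gives $(k+1)\int\psi Bw_r=\sum_j(\Psi w_r)(j/k)$. By (3), the left side of the lemma equals $\mathcal G(\Psi w_r)+\mathcal G(\tilde\Psi\tilde w_r)$.

The product rule for differences gives $\mathcal G(\Psi v_i)=\sum_a\pi_a(i)\,[F_a(D)\Psi](0)$, where, by (1),
$$
F_a(z)=(1+z)^a\sum_{b\ge0}g_{a+b+1}\binom{a+b}b(-z)^b=\frac1{1+z}\int_0^\infty\Big(1+\frac y{1+z}\Big)^{-a-1}\omega(y)\,dy .
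$$
For $|z|\le1/2$ we have $\operatorname{Re}(1+z)^{-1}\ge2/3$. Since $\omega(3y/2)\le C\omega(y)$, it follows that $|F_a(z)|\le Cg_{a+1}$ there. By Cauchy's estimate, the coefficient of $z^b$ in $F_a$ is at most $C2^bg_{a+1}$ in absolute value. Also $F_a(0)=g_{a+1}$.

Because $\pi_a(i)\ge0$, we conclude that $\mathcal G(\Psi v_i)=\nu_i\{\Psi(0)+O(\mathcal E(\Psi))\}$. Apply the same estimate to $\tilde\Psi$, use $\tilde v_i=(-1)^iv_i$, and sum according to (7). ∎

Suppose that $\deg\psi\le d$ and that $\eta=d^2/k$ is small. Markov's inequality shows that $D$ has norm at most $e^{2\eta}-1$ on polynomials of degree at most $d$. Hence, for each fixed $J$,
$$
\mathcal E(\Psi)\le C\eta\|\psi\|,\qquad \mathcal E(\Psi)\le C_J\Big[\eta^J\|\psi\|+\max_{0\le j<J}\{|\Psi(j/k)|+|\tilde\Psi(j/k)|\}\Big]. \tag{10}
$$

We can now prove the main result.

**Proposition 2.** *Under Model 1 and Assumption 1, there are constants $k_0$, $r_0$ and $C$ such that, for all $k\ge k_0$ and all $r_0\le r\le\infty$,*
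$$
\Big|\,k\,b^{\rm sep}_{k,r}-\frac{\varphi(0)}\Lambda\Big|\le\frac C{\Lambda^2},\qquad\Lambda=\log\min(k,\log r).
$$

*Proof.* We show that every fixed $\phi\in C^3[0,1]$ satisfies
$$
k\int\phi u_r=\frac{\phi(0)}\Lambda+O(\Lambda^{-2}). \tag{11}
$$
Taking $\phi=\varphi$ and $\phi=f$ in Lemma 1 then proves the proposition. It suffices to treat finite $r$.

Let $d=\lceil k^{2/5}\rceil$. Jackson's inequality gives a polynomial $\psi$ of degree at most $d$ with $\|\phi-\psi\|=O(k^{-6/5})$. In the definition of $K$, both $\mathbb EX-p$ and $\operatorname{Var}X$ are $O(1/k)$, so $\|K\phi-\phi\|=O(1/k)$. It follows that $\|K\psi-\phi\|=O(1/k)$ and $\|\mathcal A\psi\|=O(1/k)$.

Lemma 3 and (10) now give
$$
(k+1)\int(\phi-\psi)w_{r+1}=O\big(k^{-1/5}\sqrt{\log k}\big),\qquad(k+1)\int(\mathcal A\psi)w_r=O(k^{-1/5}),\qquad\mathcal E(K\psi)=O(k^{-1/5}).
$$
By (2) and (6), $(k+1)\int\phi\ell=\phi(0)G_k+O(1/k)$. Inserting these estimates into (7) and Lemma 5 yields
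$$
(k+1)\int\phi u_r=\phi(0)\Big\{G_k+\sum_i\nu_i(1-\lambda_i)^r\Big\}+\phi(1)\sum_i(-1)^i\nu_i(1-\lambda_i)^r+O\big(k^{-1/5}\sqrt{\log k}\big).
$$
Since $\Lambda\le\log k$, Lemma 4 gives (11). ∎

**Corollary 1.** *The constants $\beta_r$ are positive and nonincreasing, and $1/\beta_r=\log\log r+O(1)$ as $r\to\infty$. If $\varphi(0)\ne0$, then as $k\to\infty$,*
$$
\inf_{0\le r\le\infty}|b^{\rm sep}_{k,r}|\sim\frac{|\varphi(0)|}{k\log k}.
$$

*Proof.* The proof of Proposition 1 shows that $\beta_r=\lim_kk\int u_r$. Lemma 3 gives monotonicity, and (11) with $\phi=1$ gives the asymptotics. Together they give positivity. For the infimum, use Proposition 1 when $r$ is below a large constant and Proposition 2 otherwise. ∎

**Remark 2.** The count $N_1$ is the species richness estimator of Smith and van Belle [17], and $N_r$ is its iterate. For any population size, the relative bias of $N_r$ is exactly $-\int fu_r$. So (11) also determines the bias of the iterated richness estimator at every depth.

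### 3.4 Bootstrapping the ratio

The weight $W$ of the joint estimator can be singular at $p=1$, so (11) does not apply to it directly. Two further lemmas control this endpoint. Fix $\delta\in(0,1)$ and put $\varepsilon=\delta/8$. We call a quantity *negligible* if it is $O(k^{-n})$ for every $n$.

**Lemma 6.** *Let $\chi=\chi_k$ be smooth and supported in $[1/2,\,1-k^{\varepsilon-1}]$. Suppose that $|\chi^{(j)}(p)|\le C_j(1-p)^{-j-1}$ for all $j\ge0$. Then $\int\chi u_r=O(k^{-2})$, uniformly in $r$.*

*Proof.* The idea is to apply Lemma 5 repeatedly, gaining a power of $k$ each time.

Put $p=(1-\cos\vartheta)/2$. Since $|dp/d\vartheta|\le\sqrt{1-p}$, the $j$-th derivative of $\chi$ in $\vartheta$ is $O(k^{1+j(1-\varepsilon)/2})$. Let $d=\lceil k^{1/2-\varepsilon/4}\rceil$. Jackson's inequality for even periodic functions gives a polynomial $\psi$ of degree at most $d$ such that $\|\chi-\psi\|$ is negligible. We have $\|\psi\|=O(k)$ and $\eta=d^2/k=O(k^{-\varepsilon/2})$. Fix $J$ such that $k\eta^J=O(k^{-3})$.

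We first show that $\mathcal A$ has norm $O(\eta)$ on polynomials of degree at most $d$. Let $w$ be such a polynomial with $\|w\|=1$. Markov's inequality, and Bernstein's inequality in $\vartheta$, give
$$
\|w'\|\le2d^2,\qquad\|w''\|\le4d^4,\qquad\|p(1-p)w''\|\le2d^2 .
$$
For $s$ between $p$ and $X$, we have $|X-s|/\{s(1-s)\}\le|X-p|/\{p(1-p)\}$. The integral form of Taylor's remainder therefore gives
$$
|w(X)-w(p)-w'(p)(X-p)|\le C(X-p)^2\min\Big\{d^4,\frac{d^2}{p(1-p)}\Big\}.
$$
Also $|\mathbb EX-p|\le1/k$ and $\mathbb E(X-p)^2\le p(1-p)/k+2/k^2$. Hence $\|\mathcal Aw\|=O(\eta)$.

Next, $K^n\psi(p)=\mathbb E\psi(X_n)$ for the Markov chain with kernel $K$ started at $p$. One step satisfies $\mathbb E(kX)^s\le(kp+s)^s$ for integers $s\ge1$. So if $n\le J$ and $kp\le J$, every moment of $kX_n$ is bounded, and $X_n$ lies in the support of $\chi$ with negligible probability. By symmetry the same conclusion holds if $k(1-p)\le J$. Thus $K^n\psi$ is negligible within distance $J/k$ of either endpoint.

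By (10), the right side of Lemma 5 is then $O(k^{-3})$ for each of the polynomials $\psi,\mathcal A\psi,\dots,\mathcal A^{J-1}\psi$. For $r\ge J$, Lemmas 5 and 3 give
$$
\int\chi w_{r+1}=\int(\mathcal A^J\psi)\,w_{r+1-J}+O(k^{-3})=O\big(k^{-3}\sqrt{\log k}\big).
$$
By (6), $\ell$ is negligible on the support of $\chi$. This proves the lemma for $r\ge J$. For $r<J$, (5) shows that $u_r$ itself is negligible there. ∎

**Lemma 7.** *The ratio $u_r(1-y)/y$ is negligible, uniformly for $0<y\le2k^{\varepsilon-1}$ and $r\le\exp(k^{1-\delta})$.*

*Proof.* Let $\rho(z)=\{1-(1-z)^{r+1}\}/z$. Then $u_r(1-y)=\sum_{a\ge1}\rho(M)_{ka}\,y^a$. Let $\ell_a$ be the coefficient of $(-p)^a$ in $\ell$. By Lemma 2(a),
$$
\rho(M)_{ka}=\binom ka\sum_i(-1)^{i-a}\pi_a(i)\rho(\lambda_i),\qquad 1\le\ell_a=\binom ka\sum_i\frac{\pi_a(i)}{\lambda_i}\le\frac{\{k(1+\log k)\}^a}{a!}.
$$
In particular $|\rho(M)_{ka}|\le\ell_a$, so the terms with $a>k^{1/4}$ make a negligible contribution to the ratio. Also $\sum_{a\ge1}\ell_ay^{a-1}\le\exp(Ck^\varepsilon\log k)$. It is therefore enough to prove
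$$
|\rho(M)_{ka}|\le C\ell_a\exp(-ck^{\delta/2})\qquad(1\le a\le k^{1/4}). \tag{12}
$$

Consider the resolvent entry
$$
\mathcal R(z)=(zI-M)^{-1}_{ka}=\binom ka\sum_{i=a}^k\frac{(-1)^{i-a}\pi_a(i)}{z-\lambda_i}=\frac{\mathcal N(z)}{\prod_{i=a}^k(z-\lambda_i)} .
$$
By Cramer's rule, $\mathcal N(z)$ is the minor of $M-zI$ with rows $a+1,\dots,k$ and columns $a,\dots,k-1$. The terms $-z$ lie on the superdiagonal of this submatrix. On expanding the determinant, each coefficient of $\mathcal N$ is therefore a sum of minors of $M$, and is nonnegative. Hence $|\mathcal N(z)|\le\mathcal N(|z|)$. Evaluating $\mathcal N(|z|)$ from the partial fractions gives
$$
|\mathcal R(z)|\le\binom ka\sum_{j=a}^k\frac{\pi_a(j)}{|z-\lambda_j|}\prod_{\substack{a\le i\le k\\ i\ne j}}\frac{\big||z|-\lambda_i\big|}{|z-\lambda_i|}. \tag{13}
$$

Up to the factor $2\pi\sqrt{-1}$, the entry $\rho(M)_{ka}$ is the integral of $\rho\mathcal R$ around the sector $|\arg z|\le\pi/4$, $|z|\le\sqrt2$. In this sector $|1-z|\le1$, so $|\rho(z)|\le\min(r+1,2/|z|)$. On its two rays $|z-\lambda_j|\ge\lambda_j/\sqrt2$, and each factor of the product in (13) is at most one. We split the contour into three parts.

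*The rays with $|z|\le\exp(-2k^{1-\delta})$.* Here $|\mathcal R|\le\sqrt2\,\ell_a$, and the contribution is $O(\ell_a\exp(-k^{1-\delta}))$.

*The rest of the rays.* Put $t=\max(0,-\log|z|)$ and consider the indices with $t+1\le\xi_i\le t+2$. We have $\xi_i\ge i(i-1)/(2k)$ for all $i$, and $\xi_i\le i^2/k$ for $i\le k/2$. These indices therefore satisfy $a<\sqrt k\le i\le Ck^{1-\delta/2}$. Since $\xi_{i+1}-\xi_i=-\log(1-i/k)$, there are at least $ck^{\delta/2}$ of them. For each one $|\log(\lambda_i/|z|)|\le3$, so its factor in (13) is at most an absolute constant below one. The contribution is $O(k\ell_a\exp(-ck^{\delta/2}))$.

*The arc.* By (5) at $p=1/2$,
$$
|\mathcal R(z)|\le\sum_{n\ge0}2^{-n/2}\,\mathbb P(A_n=a)\le2^a\sum_{n\ge0}2^{-n/2}e^{-k/(2n+2)}=O(e^{-c\sqrt k}).
$$
The three bounds prove (12). ∎

**Proposition 3.** *Assume Model 1 and Assumption 1.*

*(a) If $f,\tau\in C^\infty[0,1]$ and $0<\delta<1$, then for all large $k$ and all $r_0\le r\le\exp(k^{1-\delta})$,*
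$$
k\,b^{\rm joint}_{k,r}=\frac{\varphi(0)}\Lambda+O(\Lambda^{-2}).
$$

*(b) As $k\to\infty$,*
$$
b^{\rm joint}_{k,\infty}=\frac1{k\log k}\Big\{\varphi(0)+\frac{(-1)^{k-1}}\mu\int\varphi+o(1)\Big\}.
$$

*Proof.* (a) By Lemma 1, $|W^{(j)}(p)|\le C_j(1-p)^{-j-1}$. Use smooth cutoffs to split $W$ into three parts. The first is independent of $k$, equals $W$ on $[0,1/2]$, and vanishes on $[3/4,1]$. The second satisfies the hypotheses of Lemma 6. The third is supported where $1-p\le2k^{\varepsilon-1}$ and is bounded by $C/(1-p)$. Apply (11), Lemma 6 and Lemma 7 to the three parts, and use $W(0)=\varphi(0)$.

(b) The bias is $\int W\ell$. The interval $[0,1/k]$ contributes $\varphi(0)G_k/k+O(k^{-2})$. By (6), the interval $[1/k,1-1/k]$ contributes $O(k^{-2})$. On the last interval put $p=1-x/k$, so that
$$
\ell(1-x/k)=(-1)^{k-1}\frac xk\prod_{j<k}\Big(1-\frac xj\Big).
$$
This interval contributes
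$$
\frac{(-1)^{k-1}}k\int U\Big(\log\frac kx\Big)\prod_{j<k}\Big(1-\frac xj\Big)dx=\frac{(-1)^{k-1}}k\{U(\infty)+o(1)\}G_{k-1}.
$$
Lemma 1 and (2) complete the proof. ∎

**Remark 3.** For the double average $\int\varphi=0$, and the parity term vanishes. For the scaled single average, the leading constant in (b) is $\Delta\{f(0)+(-1)^{k-1}/\mu\}$, so some restriction on $r$ in (a) is necessary.

If $\Delta\ne0$ and $f(0)=0$, the unadjusted estimator has bias $O(k^{-2})$, and full iteration *raises* it to order $1/(k\log k)$. If $f$ is uniform, then $W=\Delta/(1-p)$. For even $k$ the function $\ell(p)/(1-p)$ is antisymmetric about $1/2$, so full iteration gives bias exactly zero. For odd $k$ it gives bias asymptotic to $2\Delta/(k\log k)$.

### 3.5 Numerical examples

The first constants of Proposition 1 show how little the later rounds achieve.

| $r$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
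| $\beta_r$ | 1 | 0.418 | 0.388 | 0.372 | 0.362 |

Example 1 of [18] has $k=14$, uniform $f$ and $\Delta=1/3$. In this case a sample with $a$ distinct days has bias exactly $\Delta/a$, and
$$
\mathbb E\frac1{A_1}=\int\frac{B(1-p)^k}{1-p}\,dp=k^{-k}\sum_{j=1}^kj^{k-1}.
$$
Hence $b^{\rm joint}_{k,1}=\Delta\{2/k-k^{-k}\sum_jj^{k-1}\}$. The text of [18] does not state its bootstrap block length, and we take it to be one day.

| Estimator | Calculated bias | Simulated bias in [18] (standard error) |
|---|---|---|
| unadjusted | 0.0238 | 0.0220 (0.0023) |
| jackknife | 0 | −0.0022 (0.0026) |
| bootstrap | 0.0101 | 0.0080 (0.0025) |

Each calculated value lies within one standard error of the simulated one.

## 4 Concluding Remarks

The bootstrap over days detects only the fraction $1/(e-1)$ of the first-order heavy-user bias. By Proposition 1, multiplying the one-round correction by $e-1$ removes that term. Iteration is a poor substitute for this rescaling. At large fixed depth $r$ it leaves a fraction of about $1/\log\log r$. For separately corrected totals, the smallest bias over all depths has order $1/(k\log k)$ whenever the first-order bias is nonzero.

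Three questions remain. First, Proposition 3 does not cover the joint estimator at finite depths beyond $\exp(k^{1-\delta})$, where the parity term must emerge. Second, Propositions 2 and 3 assume more smoothness than the single derivative used in [18], and we do not know how much is needed. Third, our results concern the bias with many users and exact bootstrap expectations. Sampling variance and Monte Carlo error may further restrict the useful depth.
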